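\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\VALC}{\mathrm{VALC}}
\newcommand{\VALF}{\mathrm{VALF}}
\newcommand{\VALI}{\mathrm{VALI}}

\begin{document}
\title{On the Set of Values of Optimal Control Problems: a Finiteness Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which continuous functions of polynomial growth are value functions of deterministic or stochastic control problems whose coefficients are bounded, Lipschitz in the state and uniformly continuous in time. The diffusion may degenerate. If the drift, covariance and running cost range over a compact convex set of dimension $D$, the necessary and sufficient condition involves the generalized derivatives of the function at only $2^D$ points at a time. For deterministic problems with terminal payoff in $\R^n$, $n\geq 2$, the number $2^n$ cannot be lowered, even for smooth functions. We also show that for $n\geq2$ some smooth value of a deterministic differential game with terminal payoff and compact control sets is not the value of any such game satisfying the Isaacs condition.
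\end{abstract}

\section{Introduction}

This paper concerns the inverse problem of dynamic programming: to recognize from a function $\varphi(t,x)$ alone whether it is the value of some control problem. In classical inverse optimal control \cite{Kalman} the dynamics is known and a cost is sought. Here the dynamics and the control set are unknown too.

Yu.~Averboukh \cite{Av} posed this problem for deterministic zero-sum games with terminal payoff. He proved that a locally Lipschitz function is a value exactly when the partial Hamiltonian determined by its derivatives has a suitable extension. He also proved that in dimension one the Isaacs condition does not reduce the set of values. His construction combines a McShane extension with a representation of Evans--Souganidis type \cite{ES}, and it needs the second player. A problem with one minimizing player has a concave Hamiltonian, and the McShane extension does not respect concavity. Representation theorems for one player \cite{Ishii} start from a Hamiltonian that is already defined everywhere.

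We solve the problem for one player, for deterministic systems and for controlled diffusions. The coefficients are assumed to be bounded, Lipschitz in the state and uniformly continuous in time, and $\varphi$ is continuous with polynomial growth. Each smooth function touching $\varphi$ imposes a linear inequality on the coefficients at the point of contact. Theorem~\ref{main} says that $\varphi$ is a value exactly when these inequalities are consistent in groups of $2^D$, where $D$ is the number of free coefficients. No extension of a function has to be found. One consequence is an algorithm deciding whether a semialgebraic function is the value of a problem with bounded Lipschitz coefficients.

Theorem~\ref{sharp} shows that exponentially many points are needed. For deterministic problems with terminal payoff the exact number is $2^n$. Theorem~\ref{isaacs} settles the case $n\geq2$ of the Isaacs condition, which was left open in \cite{Av}. The answer is the opposite of that for $n=1$.

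The main tool is a theorem on Lipschitz selections. The closest earlier result is the finiteness principle of C.~Fefferman and P.~Shvartsman \cite{FS} for convex sets in a normed space, and for deterministic systems it could replace our Section~\ref{sec_sel}. It does not cover degenerate diffusions. There the constraints are convex in the covariance matrix $a$, while the quantity that must be Lipschitz is $\sqrt a$. We prove a finiteness principle in this geometry. The scheme of the proof (Helly's theorem, a local length scale, Whitney patching) comes from \cite{FIL,FS}, and the reduction to $2^D$ points follows \cite{Sh}.

\section{Preliminaries}

Put $Z\triangleq[0,T]\times\R^n$ and write $z=(t,x)$. Let $Y$ be the set of triples $y=(b,a,c)$, where $b\in\R^n$, $a$ is a symmetric positive semidefinite $n\times n$ matrix and $c\in\R$. Convexity in $Y$ refers to the usual linear operations on $(b,a,c)$. Let $\mathcal X$ consist of the functions
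$$
y\mapsto\langle b,e\rangle,\qquad y\mapsto\sqrt{\langle ae,e\rangle},\qquad y\mapsto c\qquad(|e|=1),
$$
and define a metric on $Y$ by
$$
d(y,y')\triangleq\max_{\chi\in\mathcal X}|\chi(y)-\chi(y')|.
$$
A map into $Y$ is Lipschitz for $d$ exactly when $b$, $\sqrt a$ and $c$ are Lipschitz (see Lemma~\ref{metric}).

A \emph{gauge} is a pseudometric on $Z$ of the form
$$
\rho(z,z')=\omega(|t-t'|)+L|x-x'|,
$$
where $L>0$ and $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$ with $\omega(0)=0$. The choice $\omega\equiv0$ is allowed and corresponds to autonomous systems.

Let $K\subset Y$ be compact and convex. A \emph{$(K,\rho)$-system} consists of a compact metric space $P$ and a continuous map $f=(b,a,c):Z\times P\to K$ such that
$$
d(f(z,u),f(z',u))\leq\rho(z,z')\qquad\text{for all }z,z'\in Z,\ u\in P.
$$
Given a continuous payoff $g$ of polynomial growth, the value is
$$
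\varphi(t,x)=\inf_{u(\cdot)}\mathbb E\Bigl[g(X_T)+\int_t^Tc(s,X_s,u_s)\,ds\Bigr].
$$
Here $dX_s=b(s,X_s,u_s)\,ds+\sqrt{a(s,X_s,u_s)}\,dW_s$, $X_t=x$, and the controls are progressively measurable. The set
$$
K_M\triangleq\{(b,0,0):|b|\leq M\}
$$
gives deterministic problems with terminal payoff.

Let $\mathcal C$ be the class of continuous functions on $Z$ with polynomial growth, and let $\varphi\in\mathcal C$. Suppose that $\psi$ is smooth and $\varphi-\psi$ has a local maximum at $z\in(0,T)\times\R^n$. Consider the affine function
$$
\ell(y)\triangleq\psi_t(z)+\langle b,\nabla\psi(z)\rangle+\tfrac12\tr\bigl(a\nabla^2\psi(z)\bigr)+c.
$$
We call $(z,\ell)$ an \emph{upper test} of $\varphi$, and say that $y$ \emph{passes} it if $\ell(y)\geq0$. A local minimum defines a \emph{lower test}, which $y$ passes if $\ell(y)\leq0$. The function $\varphi$ is a viscosity solution of the Bellman equation of the system $f$ if
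\begin{equation}\label{visc}
\begin{split}
\min_{u\in P}\ell(f(z,u))&\geq0\quad\text{for all upper tests }(z,\ell),\\
\min_{u\in P}\ell(f(z,u))&\leq0\quad\text{for all lower tests }(z,\ell).
\end{split}
\end{equation}
As usual, these inequalities then extend to $t=0$.

We use the following standard fact: \emph{the value is the unique function $\varphi\in\mathcal C$ that satisfies (\ref{visc}) and $\varphi(T,\cdot)=g$.} For Lipschitz $g$ this fact and the comparison principle are contained in \cite[Theorems 5.1 and 6.1]{BL}. For general $g$, take $w=e^{\lambda(T-t)}(1+|x|^2)^q$ with $q$ and then $\lambda$ large, and a Lipschitz $g_\varepsilon$ with $|g-g_\varepsilon|\leq\varepsilon w(T,\cdot)$. By It\^o's formula the values for $g$ and $g_\varepsilon$ differ by at most $\varepsilon w$. By comparison, any solution in $\mathcal C$ with payoff $g$ also differs from the value for $g_\varepsilon$ by at most $\varepsilon w$. Letting $\varepsilon\to0$ gives the assertion.

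Finally we recall the games of \cite{Av}. They have dynamics $\dot x=f(t,x,u,v)$, where $u\in P$ minimizes, $v\in Q$ maximizes, and $P,Q$ are finite-dimensional compact sets. The function $f$ is continuous. It is locally Lipschitz and of linear growth in $x$, uniformly in the other variables. The payoff is terminal, locally Lipschitz and of linear growth. The lower value is the unique viscosity (minimax) solution, with this payoff, of
\begin{equation}\label{HJ}
\varphi_t+H(t,x,\nabla\varphi)=0,\qquad H(t,x,p)=\max_{v\in Q}\min_{u\in P}\langle p,f(t,x,u,v)\rangle
\end{equation}
(see \cite{KS,Sub}). The set of all these values is denoted by $\VALF$. The subset $\VALI$ comes from the games satisfying the Isaacs condition, which says that the maximum and minimum in (\ref{HJ}) commute.

\section{Main Result}\label{sec_main}

Fix a compact convex set $K\subset Y$ of dimension $D\geq1$. Note that $D\leq(n+1)(n+2)/2$. Denote by $\VALC(K,\rho)$ the set of values of all $(K,\rho)$-systems with all continuous payoffs of polynomial growth. For a natural number $N$ consider the following condition on $\varphi\in\mathcal C$.

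\begin{itemize}
\item[$(C_N)$] Let $(z_i,\ell_i)$ be any family of at most $N$ tests of $\varphi$, of which at most one is a lower test. Then there are points $y_i\in K$ such that $y_i$ passes $(z_i,\ell_i)$ and
$$
d(y_i,y_j)\leq\rho(z_i,z_j)\qquad\text{for all }i,j.
$$
\end{itemize}

For each family this is a finite-dimensional convex feasibility problem.

\begin{Th}\label{main}
There is a constant $\gamma$, depending only on $n$, with the following property. Let $\varphi\in\mathcal C$ and let $\rho$ be a gauge.
\begin{enumerate}
\item If $\varphi\in\VALC(K,\rho)$, then $(C_N)$ holds for every $N$.
\item If $(C_{2^D})$ holds, then $\varphi\in\VALC(K,\gamma\rho)$, and one can take $P=[0,1]$.
\end{enumerate}
In particular, $\varphi\in\bigcup_\rho\VALC(K,\rho)$ if and only if $(C_{2^D})$ holds for some gauge.
\end{Th}

The first corollary is a theorem of Helly type on recovering one system from many value functions.

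\begin{coll}\label{family}
Let $\Phi\subset\mathcal C$. Suppose that any $2^D$ or fewer members of $\Phi$ are values of a common $(K,\rho)$-system, each with its own payoff. Then all members of $\Phi$ are values of one $(K,\gamma\rho)$-system.
\end{coll}

For $K=K_M$ the criterion is a single inequality. Let $D^+\varphi(z)$ and $D^-\varphi(z)$ be the Fr\'echet superdifferential and subdifferential. For points $z_i\in Z$ and vectors $q_i\in\R^n$ define the Kantorovich--Rubinstein type quantity
$$
\mathrm{KR}\bigl((z_i,q_i)_i\bigr)\triangleq\max\Bigl\{\sum_i\langle q_i,b_i\rangle:\ |b_i|\leq M,\ |b_i-b_j|\leq\rho(z_i,z_j)\Bigr\}.
$$

\begin{coll}\label{mayer}
A function $\varphi\in\mathcal C$ belongs to $\bigcup_\rho\VALC(K_M,\rho)$ if and only if, for some gauge,
\begin{equation}\label{KR}
\sum_{i=1}^N\lambda_i\tau_i+\mathrm{KR}\bigl((z_i,\lambda_ip_i)_i\bigr)\geq0
\end{equation}
whenever $N\leq2^n$, $z_i\in(0,T)\times\R^n$, at most one of the nonzero numbers $\lambda_i$ is negative, $(\tau_i,p_i)\in D^+\varphi(z_i)$ for $\lambda_i>0$, and $(\tau_i,p_i)\in D^-\varphi(z_i)$ for $\lambda_i<0$.
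\end{coll}

The unbounded dynamics of \cite{Av} are covered by localization.

\begin{coll}\label{local}
Let $\varphi$ be locally Lipschitz and let $\varphi(T,\cdot)$ have linear growth. Then $\varphi$ is the value of a game (\ref{HJ}) with a one-point set $Q$ if and only if there is $M$ with the following property. For every $R$ the tests located in $\{|x|\leq R\}$ satisfy $(C_{2^n})$ with $K=K_{M(1+R)}$ and some gauge $\rho_R$.
\end{coll}

\begin{coll}\label{decide}
There is an algorithm which, given a continuous semialgebraic function $\varphi$ on $Z$ defined over $\mathbb Q$, decides whether $\varphi$ is the value of a control problem with $b,\sqrt a,c$ bounded and Lipschitz in $(t,x)$, uniformly in $u$. The same is true if one also requires any of the following: $a=0$, $c=0$, independence of $t$.
\end{coll}

We do not claim that $2^D$ is the best number for every set $K$. It is the best for deterministic problems with terminal payoff. For controlled diffusions with terminal payoff its exponent is correct to leading order.

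\begin{Th}\label{sharp}
Let $n\geq2$.
\begin{enumerate}
\item Let $K=K_1$, so that $D=n$. There is a bounded $C^\infty$ function which satisfies $(C_{2^n-1})$ for some gauge but belongs to no set $\VALC(K_M,\rho)$. Nor is it the value of any game (\ref{HJ}) with a one-point set $Q$.
\item Let $K=\{(0,a,0):0\leq a\leq2I\}$, so that $D=n(n+1)/2$. There is a $C^\infty$ function of quadratic growth which satisfies $(C_N)$ with $N=2^{n(n-1)/2}-1$ for some gauge, but belongs to no set $\VALC(K',\rho)$ with $K'\subset\{c=0\}$.
\end{enumerate}
\end{Th}

\begin{Th}\label{isaacs}
If $n\geq2$, then $\VALF\setminus\VALI$ contains a bounded $C^\infty$ function.
\end{Th}

Theorems \ref{sharp} and \ref{isaacs} are proved by the examples of Section~\ref{sec_ex}. Theorem~\ref{main} and its corollaries are proved in Section~\ref{sec_proof}, using the lemmas of Sections \ref{sec_sel} and~\ref{sec_sys}.

\section{Examples}\label{sec_ex}

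Each example is a series of smooth functions with disjoint supports. The terms may be multiplied by arbitrary positive constants. We take these so small that the series converges locally uniformly with all derivatives and has the stated growth.

The first two examples use a system of $2^m$ linear equations in which every equation matters. Systems with this property were found by Shvartsman (see \cite{Sh,FS}). We need a version that can be realized by the tests of one smooth function. In the next lemma $\R^m$ carries the maximum norm, and $\delta_k\triangleq10^{-k}$.

\begin{Lm}\label{tree}
Let $m\geq1$. For $k\geq n$ and $w\in\{-1,1\}^m$ there are disjoint closed intervals $I_{k,w}\subset(0,1)$ of radius $\delta_k^{m+2}$ and $2$-Lipschitz affine functions $A_{k,w}$ on $\R^m$, with $\partial A_{k,w}/\partial\eta_m=1$, such that the following holds.
\begin{enumerate}
\item Let one word $w(k)$ be chosen for each $k$. Then there is a $2^m$-Lipschitz map $\eta:\R\to\R^m$ with $|\eta|\leq\delta_n$ such that, for $s\in I_{k,w}$, we have $A_{k,w}(\eta(s))=0$ if $w\neq w(k)$, and $|A_{k,w}(\eta(s))|\leq1$ if $w=w(k)$.
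\item There do not exist a Lipschitz map $\eta:[0,1]\to\R^m$, a constant $C$ and points $s_{k,w}\in I_{k,w}$ such that $|A_{k,w}(\eta(s_{k,w}))|\leq C\delta_k^{m+1}$ for all $k,w$.
\end{enumerate}
\end{Lm}

\begin{proof}
Fix $k$ and omit it from the notation. Put
$$
A_w^0\triangleq1,\qquad A_w^j(\eta)\triangleq\eta_j+w_j\delta A_w^{j-1}(\eta),\qquad A_w\triangleq A_w^m.
$$
All these functions are $2$-Lipschitz. Let $I_w$ have center $2^{-k}+\sum_{j=1}^mw_j\delta^{j+1}$. If $w$ and $w'$ first differ in position $j$, the distance between a point of $I_w$ and a point of $I_{w'}$ lies between $\delta^{j+1}$ and $3\delta^{j+1}$.

1. Let $w^*=w(k)$. Define $\eta^*\in\R^m$ recursively by $\eta^*_j=w_j^*\delta A_{w^*}^{j-1}(\eta^*)$. Then $A_{w^*}^j(\eta^*)=2\eta^*_j$ and $|\eta_j^*|=2^{j-1}\delta^j$. On $I_{w^*}$ put $\eta=\eta^*$; there $|A_{w^*}(\eta)|=(2\delta)^m\leq1$. If $w$ first differs from $w^*$ in position $j$, put
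$$
\eta=(\eta_1^*,\ldots,\eta_j^*,0,\ldots,0)\quad\text{on }I_w.
$$
Then $A_w^j(\eta)=0$, and hence $A_w^{j+1}(\eta)=\dots=A_w^m(\eta)=0$.

For two words that first differ in position $j$, the values of $\eta$ differ by at most $2^j\delta^{j+1}$. So $\eta$ is $2^m$-Lipschitz on the intervals with a given $k$. These intervals lie within $2\delta_k^2$ of $2^{-k}$, and $|\eta|\leq\delta_k$ on them. Therefore the same Lipschitz bound holds on the union over all $k$. Extend $\eta$ linearly across the gaps and by constants on the two remaining rays.

2. Let $\eta$ be $L$-Lipschitz and put $E_j=\max_w|A_w^j(\eta(s_w))|$. If $w'$ is obtained from $w$ by changing the $j$-th sign, then $A_w^j-A_{w'}^j=2w_j\delta A_w^{j-1}$. Evaluating at $\eta(s_w)$ gives $2\delta E_{j-1}\leq2E_j+6L\delta^{j+1}$. Divide by $2\delta^j$ and sum over $j$:
$$
1=E_0\leq\delta^{-m}E_m+3mL\delta\leq(C+3mL)\delta.
$$
This is false for large $k$.
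\end{proof}

\medskip
\textit{First example: proof of Theorem~\ref{sharp}, part 1.}

Take $m=n-1$ and write $x=(\xi,x_n)$, $b=(b',b_n)$. For given $k,w$ let $s$ be the center of $I_{k,w}$, and let $A_{k,w}(\eta)=\langle p,\eta\rangle+\tau$. Put
$$
\varepsilon=\tfrac14\delta_k^{m+2},\quad \lambda=\varepsilon\delta_k^{m+1},\quad
\vartheta=\frac{\langle p,\xi\rangle+\tau t}{\lambda},\quad
\Psi_{k,w}=x_n-s+\varepsilon\lambda\sin\vartheta.
$$
Let $\beta_{k,w}$ be smooth and supported in $[-\varepsilon,\varepsilon]$, with $r\beta_{k,w}'(r)<0$ for $0<|r|<\varepsilon$. Define
$$
\varphi\triangleq\sum_{k,w}\beta_{k,w}(\Psi_{k,w}).
$$
The term with index $k,w$ is supported in $\{|x_n-s|\leq2\varepsilon\}$, the middle half of the slab $\{x_n\in I_{k,w}\}$. In this slab
\begin{equation}\label{sheet}
\varphi_t+\langle b,\nabla\varphi\rangle=\beta_{k,w}'(\Psi_{k,w})\,\bigl[b_n+\varepsilon A_{k,w}(b')\cos\vartheta\bigr].
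\end{equation}
Outside the supports all derivatives of $\varphi$ vanish.

Take fewer than $2^n=2\cdot2^m$ tests. For every $k$ there is a word $w(k)$ whose slab contains at most one of them. Let $\eta$ be given by part 1 of Lemma~\ref{tree}, and assign the vector $b=(\eta(x_n),0)$ to a test at $(t,x)$. By (\ref{sheet}) all tests are passed, except possibly those lying in the support of a term with index $k,w(k)$. For such a test replace $b_n=0$ by $b_n=-\varepsilon A_{k,w(k)}(b')\cos\vartheta$. It is then passed. The change is at most $\varepsilon$, and every other test is at distance at least $2\varepsilon$ in $x$. All the vectors have length at most $1$. Thus $(C_{2^n-1})$ holds with $\rho=L|x-x'|$, where $L$ depends only on $n$.

Suppose that $\varphi$ is a value of one of the stated kinds. Fix a control $u$, and let $b(x)$ be the corresponding vector field at $t=0$. It is locally Lipschitz. By the Bellman equation and continuity, the expression (\ref{sheet}) is nonnegative at $t=0$. Since $\beta_{k,w}'$ changes sign at $0$, the bracket in (\ref{sheet}) vanishes where $\Psi_{k,w}=0$.

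Apply this at $x=(0,s)$ and at $\tilde x=x+\pi\lambda e_m$, where $\vartheta=0$ and $\vartheta=\pi$. Subtraction gives
$$
\varepsilon\bigl[A_{k,w}(b'(x))+A_{k,w}(b'(\tilde x))\bigr]=b_n(\tilde x)-b_n(x).
$$
Hence $|A_{k,w}(b'(0,s))|\leq C\lambda/\varepsilon=C\delta_k^{m+1}$, with $C$ independent of $k,w$. This contradicts part 2 of Lemma~\ref{tree}.

\medskip
\textit{Second example: proof of Theorem~\ref{sharp}, part 2.}

Take $m=n(n-1)/2$ and identify $\R^m$ with the symmetric $(n-1)\times(n-1)$ matrices through their entries. Let $a'$ be the upper left block of $a$ of this size, and write
$$
A_{k,w}(a'-I)=\tfrac12\tr(a'X_{k,w})+\tau_{k,w}
$$
with $X_{k,w}$ symmetric. Let $\beta_{k,w}$ be smooth and supported in $I_{k,w}$, equal to a positive constant on one subinterval and to a negative constant on another. Define
$$
\varphi\triangleq\sum_{k,w}\beta_{k,w}(x_n)\bigl(\tfrac12\langle X_{k,w}\xi,\xi\rangle+\tau_{k,w}t\bigr).
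$$

Given fewer than $2^m$ tests, choose for each $k$ a word $w(k)$ whose slab contains none of them. With $\eta$ from Lemma~\ref{tree}, put $a(x)=\operatorname{diag}(I+\eta(x_n),0)$. Since $I/2\leq I+\eta\leq2I$, we have $(0,a,0)\in K$, and $\sqrt a$ is Lipschitz with a constant depending only on $n$. At each test point $\varphi_t+\frac12\tr(a\nabla^2\varphi)=0$. At an upper test $\psi_t=\varphi_t$ and $\nabla^2\psi\geq\nabla^2\varphi$, and at a lower test the inequality is reversed. So all the tests are passed.

Suppose that $\varphi$ is the value of a system with $c=0$, and fix $u$ and $t\in(0,T)$. Consider points with $\xi=0$ and $x_n$ inside one of the two chosen subintervals of $I_{k,w}$. There $\nabla\varphi=0$, and the Bellman equation gives $\beta_{k,w}A_{k,w}(a'-I)\geq0$. By continuity $A_{k,w}(a'-I)$ vanishes at some point $(0,s_{k,w})$ with $s_{k,w}\in I_{k,w}$. Since $a$ is Lipschitz in $x$, this contradicts part 2 of Lemma~\ref{tree}.

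\medskip
\textit{Third example: proof of Theorem~\ref{isaacs}.}

For $k\geq1$ put $h_k=4^{-4^k}$ and $s_k=\sqrt{h_k}$, so that $s_{k+1}=h_k^2$. Let $\beta_k$ be a nonzero smooth function supported in $[-h_k/4,h_k/4]$. Define
$$
\varphi\triangleq\sum_k\beta_k\Bigl(x_2-h_k+s_kh_k\sin\frac{x_1-(-1)^kt}{h_k}\Bigr).
$$
The $k$-th term is supported in the strip $S_k=\{|x_2-h_k|\leq h_k/2\}$. In $S_k$ we have
\begin{equation}\label{shear}
\varphi_t+(-1)^k\varphi_{x_1}=0,\qquad|\varphi_{x_1}|\leq s_k|\varphi_{x_2}|.
\end{equation}

We first show that $\varphi\in\VALF$. Let $J_j(p)$ be the point of $[-s_j|p_2|,s_j|p_2|]$ nearest to $p_1$, and put
$$
H_k(p)\triangleq p_1+2\sum_{j=1}^k(-1)^jJ_j(p),\qquad k=1,2,\ldots,\infty.
$$
These functions are positively homogeneous. They are uniformly Lipschitz, because $|\partial H_k/\partial p_1|=1$ and $|\partial H_k/\partial p_2|\leq2\sum s_j$ almost everywhere. Moreover $H_k(p)=(-1)^kp_1$ when $|p_1|\leq s_k|p_2|$, and $|H_{k+1}(p)-H_k(p)|\leq2h_k^2|p|$.

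Let $H(x,p)$ equal $H_k(p)$ on $S_k$, $H_1(p)$ for $x_2\geq h_1$ and $H_\infty(p)$ for $x_2\leq0$. Interpolate linearly in $x_2$ between the strips. The gap between $S_{k+1}$ and $S_k$ is wider than $h_k/4$, so $|H(x,p)-H(x',p)|\leq|p|\,|x-x'|$. By \cite[Lemma 2]{Av}, a positively homogeneous Hamiltonian that is uniformly Lipschitz in $p$ and satisfies such an estimate in $x$ has the form (\ref{HJ}). By (\ref{shear}), $\varphi$ is a classical solution of $\varphi_t+H(x,\nabla\varphi)=0$. Hence $\varphi\in\VALF$.

Now suppose that $\varphi$ is the value of a game $f$ satisfying the Isaacs condition. Let $t=0$, and choose a point $x^k\in S_k$ on the $x_2$-axis at which $\varphi_{x_2}>0$. At this point $\varphi_t+\langle f,\nabla\varphi\rangle$ is a positive multiple of
$$
f_2+s_k\bigl(f_1-(-1)^k\bigr).
$$
By (\ref{HJ}) and the Isaacs condition, some $u_k\in P$ makes this expression nonpositive for all $v$, and some $v_k\in Q$ makes it nonnegative for all $u$.

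Take $k$ odd and $l$ even, and use the pair $(u_k,v_l)$ at both $x^k$ and $x^l$. Put $F(u,v)=f_1(0,0,u,v)$. Since $f$ is locally Lipschitz in $x$ and $|x^k|\leq2s_k^2$, subtraction gives
$$
s_k\bigl(F(u_k,v_l)+1\bigr)-s_l\bigl(F(u_k,v_l)-1\bigr)\leq C(s_k^2+s_l^2).
$$
Pass to subsequences along which $u_k\to u$ and $v_l\to v$. Let $l\to\infty$, divide by $s_k$ and let $k\to\infty$. This gives $F(u,v)\leq-1$. The other order of limits gives $F(u,v)\geq1$. The contradiction shows that $\varphi\notin\VALI$.

The last step is the classical obstruction in the game of naming the larger number. It depends on compactness and continuity in the controls. With no topology on the index sets, every continuous positively homogeneous function has a saddle representation by linear functions \cite{GT}.

\section{Selection of Coefficients on the Whole Space}\label{sec_sel}

We start with two properties of the metric $d$. Below $\|\cdot\|$ denotes the Frobenius norm of a matrix or the $\ell^2$ norm of a sequence.

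\begin{Lm}\label{metric}
1. For $y=(b,a,c)$ and $y'=(b',a',c')$ in $Y$,
$$
d(y,y')\leq\max\bigl\{|b-b'|,\|\sqrt a-\sqrt{a'}\|,|c-c'|\bigr\}\leq4n^2d(y,y').
$$
2. Let $y_\mu,y_\mu'$ be finitely many points of $Y$, and let $\theta,\theta'$ be unit vectors with nonnegative coordinates $\theta_\mu,\theta_\mu'$. Then
\begin{equation}\label{mix}
d\Bigl(\sum_\mu\theta_\mu^2y_\mu,\sum_\mu\theta_\mu'^2y_\mu'\Bigr)\leq\max_\mu d(y_\mu,y_\mu')+2\diam\{y_\mu\}\,\|\theta-\theta'\|.
\end{equation}
In particular, the sets $\{(y,y'):d(y,y')\leq r\}$ and the closed balls are convex.
\end{Lm}

\begin{proof}
1. Up to the constant, this is a known fact about ellipsoids \cite{GH}. The first inequality follows from $\sqrt{\langle ae,e\rangle}=|\sqrt a\,e|$. For the second put $h=\sqrt a-\sqrt{a'}$, $q=\sqrt a+\sqrt{a'}$ and $d=d(y,y')$. Then $a-a'=(hq+qh)/2$.

Use an orthonormal eigenbasis $e_i$ of $q$, with eigenvalues $q_i$. Fix $i,j$ and let $\bar q=\max\{q_i,q_j\}$. For a unit vector $e$ in the span of $e_i$ and $e_j$,
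$$
|\langle(a-a')e,e\rangle|\leq d\,\bigl(|\sqrt a\,e|+|\sqrt{a'}e|\bigr)\leq d\,(\bar q+\|h\|).
$$
Since $(a-a')_{ij}=h_{ij}(q_i+q_j)/2$, we get $\bar q\,|h_{ij}|\leq2d(\bar q+\|h\|)$. Also $|h_{ij}|\leq\bar q$, because $-q\leq h\leq q$. Therefore $h_{ij}^2\leq4d\|h\|$. Summation over $i,j$ gives $\|h\|\leq4n^2d$.

2. Fix $\chi\in\mathcal X$. Put $r_\mu=\chi(y_\mu)$, $r=\min r_\mu$ and $\Delta=\diam\{y_\mu\}$, so that $0\leq r_\mu-r\leq\Delta$. First change the weights, keeping the points $y_\mu$. If $\chi$ is linear, its value changes by
$$
\Bigl|\sum(\theta_\mu^2-\theta_\mu'^2)(r_\mu-r)\Bigr|\leq2\Delta\|\theta-\theta'\|.
$$
If $\chi=\sqrt{\langle ae,e\rangle}$, its two values are $V=\|(\theta_\mu r_\mu)\|$ and $V'=\|(\theta'_\mu r_\mu)\|$. Since $0\leq r_\mu^2-r^2\leq2\Delta r_\mu$, the Cauchy--Schwarz inequality gives
$$
|V^2-V'^2|=\Bigl|\sum(\theta_\mu^2-\theta_\mu'^2)(r_\mu^2-r^2)\Bigr|\leq2\Delta\|\theta-\theta'\|(V+V').
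$$
So $|V-V'|\leq2\Delta\|\theta-\theta'\|$. Now change the points, keeping the weights $\theta'$. In both cases the triangle inequality shows that $\chi$ changes by at most $\max d(y_\mu,y_\mu')$.
\end{proof}

A \emph{constraint} is a pair $(z,C)$, where $z\in Z$ and $C\subset Y$ is compact and convex. For a family $(z_i,C_i)_{i\in I}$ write $\rho_{ij}=\rho(z_i,z_j)$. A \emph{$\rho$-selection} on $S\subset I$ is a choice of $y_i\in C_i$, $i\in S$, with $d(y_i,y_j)\leq\rho_{ij}$. The points $z_i$ need not be distinct. By Lemma~\ref{metric}, the $\rho$-selections on a finite set form a compact convex set.

We shall twice use the following remark. Suppose that $d(y_i,y_j)\leq M\rho_{ij}$ on a finite nonempty set of indices, and give a new index the value of the nearest old one. Then the same inequalities hold on the enlarged set with $2M$ in place of $M$.

The next lemma is proved by Shvartsman's argument \cite{Sh}, which carries over to the metric $d$.

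\begin{Lm}\label{reduce}
Let all $C_i$ lie in $K$, and suppose that every set of at most $2^D$ indices has a $\rho$-selection. Then every set of at most $k$ indices has a $\gamma_k\rho$-selection, where $\gamma_k$ depends only on $k$.
\end{Lm}

\begin{proof}
Every set $S$ of $k$ indices carries a tree with two properties: some vertex $o$ has degree at least $\log_2k$, and each edge of the path from $i$ to $j$ has length at most $k\rho_{ij}$. We show this by induction. Split $S$ into two nonempty parts at distance at least $(\diam S)/k$. Such a splitting exists, since otherwise any two indices would be joined by a chain of fewer than $k$ steps, each shorter than $(\diam S)/k$. Take trees on both parts, and join the distinguished vertex of the larger part to any vertex of the other. The resulting tree has both properties.

Put $\gamma_1=1$ and $\gamma_k=2k^2\gamma_{k-1}$. The lemma is clear for $k\leq2^D$. Let $|S|=k>2^D$, and assume it for smaller sets. Removing $o$ splits the tree into branches $S_1,\ldots,S_q$ with $q\geq D+1$. Let $G_r$ be the set of those $y_o\in K$ for which there are $y_j\in C_j$, $j\in S_r$, with
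$$
d(y_i,y_j)\leq2\gamma_{k-1}\rho_{ij}\qquad(i,j\in S_r\cup\{o\}).
$$
The sets $C_o,G_1,\ldots,G_q$ are convex, and there are at least $D+2$ of them.

If $G_r$ is omitted, a selection on $S\setminus S_r$ gives a common point of the others. If $C_o$ is omitted, a selection on $S\setminus\{o\}$ and the remark above give such a point. By Helly's theorem all the sets have a common point. We obtain $y_i\in C_i$, $i\in S$, with $d(y_i,y_j)\leq2\gamma_{k-1}\rho_{ij}$ on every edge. Summation along paths finishes the proof.
\end{proof}

The following lemma is the main step. The functions $\chi$ need not be linear, but their level sets are hyperplanes. This allows an induction on the dimension.

\begin{Lm}\label{finite}
For each $m\geq0$ there are numbers $N_m$ and $\Gamma_m$, depending only on $m$ and $n$, with the following property. Let $\rho$ be a gauge, let $I$ be finite, and let all $C_i$ lie in one affine subspace of dimension at most $m$. If every set of at most $N_m$ indices has a $\rho$-selection, then $I$ has a $\Gamma_m\rho$-selection.
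\end{Lm}

\begin{proof}
For $m=0$ take $N_0=\Gamma_0=1$. Let $m\geq1$, assume the lemma for $m-1$, and put
$$
N=N_{m-1},\qquad N'=(m+1)N+1,\qquad N_m=(m+1)N'+1.
$$

\textit{Step 1. Reference points and a length scale.} Let $G(i,S)$ be the set of values at $i$ of the $\rho$-selections on $S\cup\{i\}$. Define compact convex sets
$$
G(i)\triangleq\bigcap_{|S|\leq N}G(i,S),\qquad G'(i)\triangleq\bigcap_{|S|\leq N'}G(i,S)\subset G(i).
$$
Any $m+1$ sets $G(i,S_r)$ with $|S_r|\leq N'$ contain the nonempty set $G(i,\bigcup S_r)$. By Helly's theorem $G'(i)\neq\varnothing$. Fix $y_i\in G'(i)$.

For all $i,j$ the set $G(j)$ meets the closed ball of radius $\rho_{ij}$ about $y_i$. Indeed, let $S_0,\ldots,S_m$ have at most $N$ elements each. There is a $\rho$-selection on $\{i,j\}\cup\bigcup S_r$ with value $y_i$ at $i$. Its value at $j$ lies in the ball and in every $G(j,S_r)$. Now apply Helly's theorem to the intersections of the sets $G(j,S)$ with the ball.

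Define
$$
R_i\triangleq\min_{l\in I}\bigl(\diam G(l)+\rho_{il}\bigr).
$$
Then $R_i\leq\diam G(i)$ and $|R_i-R_j|\leq\rho_{ij}$. If $l$ attains the minimum, the previous paragraph gives
\begin{equation}\label{ref}
d(y_i,y_j)\leq\rho_{il}+\diam G(l)+\rho_{lj}\leq2R_i+\rho_{ij}.
\end{equation}

\textit{Step 2. Local selections.} Fix $i$ with $R=R_i>0$, and put
$$
B_i\triangleq\{j\in I:\rho_{ij}\leq R/8\}.
$$
The convex set $G(i)$ contains $y_i$ and has diameter at least $R$. So it contains a point at distance exactly $R/2$ from $y_i$. Choose $\chi\in\mathcal X$ attaining this distance, and name the two points $y^+$ and $y^-$ so that $\chi(y^\pm)=\kappa\pm R/4$ for some $\kappa$. For $j\in B_i$ put
$$
\widetilde C_j\triangleq\{y\in C_j:\ \chi(y)=\kappa,\ d(y,y_i)\leq R\}.
$$
The equation $\chi(y)=\kappa$ defines a hyperplane that does not contain $y_i$. Hence the sets $\widetilde C_j$ are convex and lie in an affine subspace of dimension at most $m-1$.

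Let $S\subset B_i$ and $|S|\leq N$. We construct a $13\rho$-selection of the sets $\widetilde C_j$ on $S$. Since $y^\pm\in G(i)$, there are $\rho$-selections $(y_j^+)$ and $(y_j^-)$ on $S\cup\{i\}$ with values $y^+$ and $y^-$ at $i$. Put $r_j^\pm=\chi(y_j^\pm)$. Then
$$
r_j^+-\kappa\geq R/8,\qquad\kappa-r_j^-\geq R/8,\qquad d(y_j^+,y_j^-)\leq3R/4.
$$
Choose $\alpha_j\in(0,\pi/2)$ so that the point
$$
\tilde y_j=\sin^2\!\alpha_j\;y_j^++\cos^2\!\alpha_j\;y_j^-
$$
satisfies $\chi(\tilde y_j)=\kappa$. Both $y_j^+$ and $y_j^-$ lie in $C_j$ and within $5R/8$ of $y_i$, so $\tilde y_j\in\widetilde C_j$. According as $\chi$ is linear or a square root,
$$
\tan^2\alpha_j=\frac{\kappa-r_j^-}{r_j^+-\kappa}\qquad\text{or}\qquad
\tan^2\alpha_j=\frac{(\kappa-r_j^-)(\kappa+r_j^-)}{(r_j^+-\kappa)(r_j^++\kappa)}.
$$
In the second case $r_j^\pm\geq0$ and $\kappa\geq R/4$. Thus every factor is at least $R/8$, and it changes by at most $\rho_{jl}$ when $j$ is replaced by $l$. Therefore $\log\tan^2\alpha_j$ changes by at most $32\rho_{jl}/R$. The derivative of $\log\tan^2\alpha$ is at least $4$, so $|\alpha_j-\alpha_l|\leq8\rho_{jl}/R$. By (\ref{mix}),
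$$
d(\tilde y_j,\tilde y_l)\leq\rho_{jl}+2\cdot\frac{3R}{4}\cdot\frac{8\rho_{jl}}{R}=13\rho_{jl}.
$$

Apply the induction hypothesis with the gauge $13\rho$. It gives points $h_j^i\in\widetilde C_j$, $j\in B_i$, such that
\begin{equation}\label{loc}
d(h_j^i,h_l^i)\leq13\Gamma_{m-1}\rho_{jl},\qquad d(h_j^i,y_j)\leq\tfrac{25}{8}R_i\leq4R_j.
\end{equation}
The second estimate follows from $d(h_j^i,y_i)\leq R_i$, from (\ref{ref}) and from $R_j\geq7R_i/8$.

\textit{Step 3. A partition of unity.} In view of (\ref{mix}) we need weights whose square roots are Lipschitz. For $s\in\R$ define a unit vector $e(s)\in\ell^2(\mathbb Z)$ by
$$
e_k(s)\triangleq\cos\bigl(\tfrac\pi2\min\{1,|s-k|\}\bigr).
$$
It satisfies $\|e(s)-e(s')\|\leq2\min\{1,|s-s'|\}$. For $r>0$ put
$$
\Theta^r(z)\triangleq e(t/\tau)\otimes e(x_1/\lambda)\otimes\dots\otimes e(x_n/\lambda),\qquad\omega(\tau)=\frac r4,\quad\lambda=\frac{r}{4L\sqrt n}.
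$$
The first factor is omitted if $\omega(T)\leq r/4$. The vector $\Theta^r(z)$ has unit length, and each coordinate $\Theta^r_\nu$ vanishes outside a set of $\rho$-diameter at most $r$. Since $\omega$ is concave and nondecreasing, $\min\{1,s/\tau\}\leq\omega(s)/\omega(\tau)$. Hence
$$
\|\Theta^r(z)-\Theta^r(z')\|\leq8n\rho(z,z')/r.
$$

For $j$ with $R_j>0$ define a unit vector $\theta(j)$ with coordinates
$$
\theta_\mu(j)\triangleq e_k(\log_2R_j)\,\Theta_\nu^{2^k/100}(z_j),\qquad\mu=(k,\nu).
$$
If $\theta_\mu(j)>0$, then $R_j/2<2^k<2R_j$. Call $j$ and $l$ \emph{close} if $\rho_{jl}<\min\{R_j,R_l\}/50$. For close indices the estimates above and $|R_j-R_l|\leq\rho_{jl}$ give
\begin{equation}\label{theta}
\|\theta(j)-\theta(l)\|\leq c_n\rho_{jl}/R_j,
\end{equation}
where $c_n$ depends only on $n$.

For each $\mu$ with $\theta_\mu\not\equiv0$ choose $i=i(\mu)$ with $\theta_\mu(i)>0$. If $\theta_\mu(j)>0$, then $\rho_{ij}\leq2^k/100\leq R_i/50$. Consequently $j$ and all indices close to $j$ belong to $B_{i(\mu)}$.

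\textit{Step 4. Patching.} Put
$$
h_j\triangleq\sum_\mu\theta_\mu(j)^2h_j^{i(\mu)}\quad\text{if }R_j>0,\qquad h_j\triangleq y_j\quad\text{if }R_j=0.
$$
By convexity and (\ref{loc}), $h_j\in C_j$ and $d(h_j,y_j)\leq4R_j$.

Let $j$ and $l$ be close. For every $\mu$ that occurs in either sum, both $h_j^{i(\mu)}$ and $h_l^{i(\mu)}$ are defined. The points $h_j^{i(\mu)}$ form a set of diameter at most $8R_j$. By (\ref{mix}), (\ref{loc}) and (\ref{theta}),
$$
d(h_j,h_l)\leq(13\Gamma_{m-1}+16c_n)\rho_{jl}.
$$
If $j$ and $l$ are not close, we may assume that $R_j\leq50\rho_{jl}$. Then $R_l\leq51\rho_{jl}$, and (\ref{ref}) gives
$$
d(h_j,h_l)\leq4R_j+(2R_j+\rho_{jl})+4R_l\leq505\rho_{jl}.
$$
This completes the induction.
\end{proof}

\begin{Lm}\label{select}
There is $\gamma$, depending only on $n$, with the following property. Let $(z_i,C_i)_{i\in I}$ be any family of constraints with $C_i\subset K$. Suppose that every set of at most $2^D$ indices has a $\rho$-selection. Then there is a map $h:Z\to K$ such that $h(z_i)\in C_i$ for all $i$ and
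\begin{equation}\label{lip}
d(h(z),h(z'))\leq\gamma\rho(z,z')\qquad\text{for all }z,z'\in Z.
\end{equation}
\end{Lm}

\begin{proof}
Add the constraints $(z,K)$ for all $z\in Z$. By the remark before Lemma~\ref{reduce}, applied at most $2^D$ times, the enlarged family satisfies the hypothesis with the gauge $2^{2^D}\rho$. Apply Lemma~\ref{reduce} with $k=N_D$, and then Lemma~\ref{finite} with $m=D$. Every finite subfamily has a $\gamma\rho$-selection, where $\gamma$ depends only on $n$ because $D$ is bounded in terms of $n$. By compactness of the product of the constraint sets, the whole family has a $\gamma\rho$-selection. Constraints at the same point receive the same value, and this value is $h(z)$.
\end{proof}

\section{Construction of a System with Given Tests}\label{sec_sys}

Condition $(C_N)$ makes sense for any collection of pairs $(z,\ell)$, with $z\in Z$ and $\ell$ affine, in which each pair is labelled upper or lower.

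\begin{Lm}\label{system}
If such a collection satisfies $(C_{2^D})$, then there is a $(K,\gamma\rho)$-system with $P=[0,1]$ for which (\ref{visc}) holds on the collection.
\end{Lm}

\begin{proof}
Each test $(z,\ell)$ defines a constraint at $z$, namely the set of points of $K$ that pass it. Let $\mathcal F$ be the set of all maps $h:Z\to K$ that satisfy (\ref{lip}) and the constraints of all upper tests. By Lemma~\ref{select} it is nonempty, and by Lemma~\ref{metric} it is convex. By the Arzel\`a--Ascoli theorem it is compact in the metrizable topology of locally uniform convergence.

Let $(z,\ell)$ be a lower test. Apply Lemma~\ref{select} to this test together with all upper tests. We get $h\in\mathcal F$ with $\ell(h(z))\leq0$. Thus $\min_{h\in\mathcal F}\ell(h(z))$ is nonpositive for lower tests. It is nonnegative for upper tests by the definition of $\mathcal F$.

Every nonempty compact metric space is a continuous image of the Cantor set. Take such a map onto $\mathcal F$ and extend it affinely across the complementary intervals. Since $\mathcal F$ is convex, the result is a continuous surjection $u\mapsto h_u$ of $[0,1]$ onto $\mathcal F$. Put $f(z,u)\triangleq h_u(z)$.
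\end{proof}

\section{Construction of a Control Problem with a Given Value}\label{sec_proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textit{Necessity.} Let $\varphi$ be the value of a $(K,\rho)$-system $f$, and let $(z_i,\ell_i)$ be tests of which at most one is lower. If there is a lower test, (\ref{visc}) gives $u\in P$ such that $f(\cdot,u)$ passes it. Otherwise take any $u$. By (\ref{visc}), every control passes every upper test. Hence the points $y_i=f(z_i,u)$ are as required in $(C_N)$.

\textit{Sufficiency.} Apply Lemma~\ref{system} to all tests of $\varphi$, and put $g=\varphi(T,\cdot)$. Then $\varphi$ belongs to $\mathcal C$, satisfies (\ref{visc}) for the resulting system, and has terminal data $g$. By uniqueness it is the value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{family}]
Collect the tests of all members of $\Phi$. Any $2^D$ of these tests come from at most $2^D$ functions, so they satisfy (\ref{visc}) for a common $(K,\rho)$-system. The proof of necessity shows that the collection satisfies $(C_{2^D})$. Lemma~\ref{system} gives one system whose Bellman equation is solved by every member of $\Phi$.
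\end{proof}

\begin{proof}[Proof of Corollary~\ref{mayer}]
For a first-order equation, the inequalities (\ref{visc}) extend to all elements of $D^\pm\varphi$. If $\varphi$ is a value, the proof of necessity gives vectors $b_i$, admissible in the definition of $\mathrm{KR}$, with $\lambda_i(\tau_i+\langle p_i,b_i\rangle)\geq0$. Summation yields (\ref{KR}).

Conversely, take at most $2^n$ tests, of which at most one is lower. On $K_M$ they have the form $\ell_i=\tau_i+\langle p_i,b\rangle$ with $(\tau_i,p_i)\in D^\pm\varphi(z_i)$. Let $\epsilon_i=1$ for upper tests and $\epsilon_i=-1$ for the lower one. By the minimax theorem and (\ref{KR}),
$$
\max_{(b_i)}\min_i\epsilon_i\ell_i(b_i)=\min_{\mu}\max_{(b_i)}\sum_i\mu_i\epsilon_i\ell_i(b_i)\geq0,
$$
where $(b_i)$ runs over the admissible vectors and $\mu$ over the probability vectors. This is $(C_{2^n})$, and Theorem~\ref{main} applies.
\end{proof}

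\begin{proof}[Proof of Corollary~\ref{local}]
On $[0,T]\times\{|x|\leq R\}\times P$ the dynamics is uniformly continuous, Lipschitz in $x$ and bounded by $M(1+R)$. So necessity follows as in Theorem~\ref{main}.

For sufficiency, apply Lemma~\ref{system} to the tests in $\{|x|\leq k\}$, $k=1,2,\ldots$. We obtain vector fields $f_k(t,x,u_k)$, $u_k\in[0,1]$, bounded by $M(1+k)$. The functions $\zeta_k(x)=\max\{0,1-\bigl||x|-k+1\bigr|\}$ form a partition of unity, and $\zeta_k$ vanishes unless $k-2<|x|<k$. Put
$$
f(t,x,u)\triangleq\sum_k\zeta_k(x)f_k(t,x,u_k),\qquad u=(u_k)\in[0,1]^{\mathbb N}.
$$
This function is continuous and locally Lipschitz in $x$, and $|f|\leq M(3+|x|)$. For every test, $\min_u\ell(f)=\sum_k\zeta_k\min_{u_k}\ell(f_k)$, so (\ref{visc}) holds. As in Lemma~\ref{system}, the control set can be parametrized continuously by $[0,1]$. Hence $\varphi$ solves (\ref{HJ}) with a one-point set $Q$, and it is the value.
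\end{proof}

\begin{proof}[Proof of Corollary~\ref{decide}]
A continuous semialgebraic function on $Z$ has polynomial growth. A smooth function touching $\varphi$ at $z_0$ can be replaced by its Taylor polynomial of degree three plus a multiple of $|z-z_0|^4$, without changing the test. Hence the upper and lower tests form semialgebraic sets, with descriptions computable from that of $\varphi$. The relation $d(y,y')\leq r$ is semialgebraic as well.

Let $K=\{|b|\leq M,\ \tr a\leq M,\ |c|\leq M\}$ and $\rho=L(|t-t'|+|x-x'|)$. The dimension $D$ does not depend on $M>0$. By Theorem~\ref{main}, $\varphi$ is a value of the stated kind exactly when $(C_{2^D})$ holds for some $M,L>0$. This is a first-order sentence about real numbers, so it is decidable by Tarski's theorem \cite{Tarski}. For the variants, impose $a=0$ or $c=0$ in $K$, or take $\rho=L|x-x'|$.
\end{proof}

\end{document}
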